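# Random Column Batches for Large Quadratic Programming Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for convex quadratic programming over one or two simplices commonly read one or two columns of the Hessian per iteration. We ask how much can be gained by reading $b$ columns at once, when only the rounds of reading are counted. Let $m\ge b\ge 2$ be the number of variables and let $N=D^2/\varepsilon\ge1$, where $D$ is the diameter of the Hessian and $\varepsilon$ is the precision. Up to absolute constants, deterministic solvers need $\min\{m/b,\,N\}$ rounds in the worst case, and randomized solvers need $\min\{m/b,\ N,\ N/b+N^{1/3}(\log_b m)^{2/3}\}$ rounds. The last term is attained by a line search towards the mean of $b$ random vertices.

## 1 Introduction

Training a kernel classifier, enclosing data in a ball and estimating a sparse density all lead to quadratic programming (QP) tasks whose Hessian is too large to be stored. Its columns are computed on demand, and this is often the dominant cost.

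Franc and Hlaváč [9] studied two such tasks, the generalized minimal norm problem (MNP) and the generalized nearest point problem (NPP). They placed the methods of Gilbert [10], Kozinec [16] and Mitchell, Demyanov and Malozemov [17] in one framework of sequential algorithms, each step of which minimizes over a line segment. Their own solver reads two columns per step. They rejected a wider search because it would read too many.

We ask what a wider step could buy at best. Columns requested together can be computed in parallel, so the relevant cost is the number of *rounds*, each of which reads at most $b$ columns. With the notation of the abstract, we prove that this number has the order

$$\min\Big\{\frac mb,\ N\Big\}\quad\text{for deterministic solvers,}$$

$$\min\Big\{\frac mb,\ N,\ \frac Nb+N^{1/3}(\log_b m)^{2/3}\Big\}\quad\text{for randomized solvers.}$$

No logarithmic factors are hidden. Arithmetic between the rounds is not counted.

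Consider large tasks, with $m\ge bN$. Deterministic selection of a large working set, as introduced for instance by Joachims [12], then gains at most a constant factor in the worst case. Random selection gains the full factor $b$ as long as $b\le (N/\log_b m)^{2/3}$. Beyond that point, a larger batch helps only through the base of the logarithm.

The order $N$ for one column per round is classical; see Clarkson [7] and Jaggi [11]. Accelerated methods need $O(\sqrt{N\log m})$ products with the whole matrix [20, 1]. Cesa-Bianchi et al. [5] bounded the total number of kernel entries needed for learning. Rounds of parallel queries to function values and gradients were studied by Nemirovski [18] and by Diakonikolas and Guzmán [8].

The closest work concerns matrix games. Carmon et al. [3, 4] and Asi et al. [2] combined entropic smoothing with ball acceleration, and in [2, 4] samples from one softmax distribution serve a whole neighbourhood. Karmarkar, O'Carroll and Sidford [13] solved matrix games to precision $\delta$ with $\tilde O(\delta^{-2/3})$ matrix-vector products; see also [14]. They use a low-rank model of the matrix and bound the total movement in relative entropy. Kornowski and Shamir [15] proved the matching deterministic lower bound with a chain construction.

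For $\varepsilon=\delta^2$, their exponent is our $1/3$. We claim neither this exponent nor these ideas as new, and the methods above can probably be adapted to give our upper bound with additional logarithmic factors. They do not, however, concern batches of columns, and they are tight only up to such factors. What is new here is the exact joint dependence on $m$, $b$ and $N$, the lower bounds for randomized solvers, and the separation from deterministic ones. Our algorithm also uses no momentum.

Section 2 defines the tasks and the cost. The algorithm is derived in Section 3. Section 4 contains the lower bounds and the main theorem, and Section 5 concludes.

## 2 The QP Tasks and the Number of Rounds

Let
$$Q(\alpha)=\tfrac12\langle\alpha,H\alpha\rangle+\langle c,\alpha\rangle ,$$
where $c\in\mathbb R^m$ and $H$ is symmetric positive definite. In the *generalized MNP*, the feasible set $\mathcal A$ is the probability simplex with vertices $e_1,\dots,e_m$. In the *generalized NPP*, the indices are split into nonempty sets $\mathcal I_1,\mathcal I_2$, and $\mathcal A$ consists of the vectors $\alpha\ge0$ that sum to one on each set.

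We write $Q^*=\min_{\mathcal A}Q$. The *error* of $\alpha\in\mathcal A$ is $Q(\alpha)-Q^*$, and $\alpha$ is *$\varepsilon$-optimal* if its error is at most $\varepsilon$. For the analysis, write $H=X^\top X$, where $X$ has columns $x_i$. The number $D$ is a bound on the diameter:
$$\|X\alpha-X\beta\|\le D\qquad\text{for all }\alpha,\beta\in\mathcal A .$$

A solver is given $\mathcal A$, $c$, $D$, $\varepsilon$ and the diagonal of $H$. In one *round*, it names at most $b$ indices and receives the corresponding columns of $H$. Its memory and its computation between rounds are unrestricted. Its output may be any point of $\mathcal A$, and may put weight on columns that it has not read.

Let $R(m,b,N)$ be the least number of rounds in which some randomized solver returns an $\varepsilon$-optimal point with probability at least $2/3$ on every task. By scaling, it depends on $D$ and $\varepsilon$ only through $N=D^2/\varepsilon$. Let $R_{\rm det}(m,b,N)$ be the same number for deterministic solvers. For the NPP, the worst case is also taken over the split of the indices.

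Two deterministic upper bounds are known. The whole matrix can be read in $\lceil m/b\rceil$ rounds. Gilbert's algorithm, which is the Frank–Wolfe method with line search, has error at most $2D^2/(t+2)$ after $t\ge1$ steps [11, Theorem 1]. It reads one column per simplex in each step. Hence
$$R\le R_{\rm det}=O(\min\{m/b,\,N\})\qquad\text{for } b\le m,\ N\ge1. \tag{1}$$

## 3 Algorithm

In this section $H$ need only be positive semidefinite. We scale the task so that $D=1$, and we treat the MNP until Section 3.5.

### 3.1 Framework with Random Segments

As in [9], the current point $\alpha$ is replaced by the minimizer of $Q$ on a segment $[\alpha,\beta]$. We draw $b$ independent indices from a distribution $p\in\mathcal A$, read their columns, and take
$$\beta=\tfrac1b\,(e_{i_1}+\dots+e_{i_b}). \tag{2}$$
Steps of length zero are allowed.

Two preliminary rounds normalize the task. Read column 1, choose $u\in\operatorname{argmin}_i(H_{i1}+c_i)$, and read column $u$. Then make the replacements
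$$x_i\leftarrow x_i-x_u,\qquad c_i\leftarrow c_i-c_u+\langle x_u,x_i-x_u\rangle ,$$
with the old values on the right. This changes $Q$ by a constant on $\mathcal A$. The new column $i$ is determined by the old columns $i$ and $u$. By the choice of $u$, the new $c_i$ is at least $\langle x_u-x_1,x_i-x_u\rangle\ge-1$. From now on, therefore,
$$x_u=0,\qquad Q(e_u)=0,\qquad \|x_i\|\le1,\qquad c_i\ge-1. \tag{3}$$

### 3.2 Stopping Condition

Let $J$ be the set of columns read so far, and let $P$ be the orthogonal projector onto the span of $\{x_i:i\in J\}$. The Nyström approximation [21] of the objective is
$$Q_J(p)=\tfrac12\|PXp\|^2+\langle c,p\rangle=Q(p)-\tfrac12\|(I-P)Xp\|^2. \tag{4}$$
The solver knows $Q_J$, because its Hessian is $H_{:,J}H_{J,J}^{+}H_{J,:}$, where $+$ denotes the pseudoinverse. For a parameter $h>0$, put
$$F(p)=Q_J(p)+\frac{h}{4\ln m}\sum_i p_i\ln p_i,\qquad \ell=\min_{p\in\mathcal A}F(p). \tag{5}$$

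The entropy term lies in $[-h/4,0]$. Thus $\ell\le Q^*$, and the condition $Q(\alpha)-\ell\le\varepsilon$ certifies that $\alpha$ is $\varepsilon$-optimal. Neither enlarging $J$ nor decreasing $h$ can decrease $F$.

The minimizer $p$ of $F$ is the distribution from which we draw. It is unique, and it is positive because the entropy term has infinite slope at the boundary. Write $\mathrm{KL}(p'\|p)=\sum_i p'_i\ln(p'_i/p_i)$. The convexity of $Q_J$ and the optimality condition at $p$ give
$$F(p')\ge \ell+\frac h{4\ln m}\,\mathrm{KL}(p'\|p)\qquad\text{for all }p'\in\mathcal A. \tag{6}$$

### 3.3 Improvement over a Line Segment

The improvement is governed by the part of $Xp$ that lies outside the known subspace. Put
$$\sigma=\|(I-P)Xp\|+b^{-1/2},\qquad \tau=\min\Big\{1,\frac h{4\sigma^2}\Big\}. \tag{7}$$
These numbers are used only in the analysis.

**Lemma 1.** *Let $\alpha$ be supported on $J$ and satisfy $Q(\alpha)-\ell>h/2$. Let $p$ minimize $F$, and draw $\beta$ by (2). Minimization over $[\alpha,\beta]$ decreases $Q$ by at least $\tau h/8$ in expectation.*

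*Proof.* We have $Q_J(p)\le\ell+h/4\le Q(\alpha)-h/4$. We also have $(I-P)X\alpha=0$, $\mathbb E\beta=p$ and $\mathbb E\|X(\beta-p)\|^2\le1/b$. By (4) and convexity,
$$\begin{aligned}
\mathbb E\,Q\big((1-\tau)\alpha+\tau\beta\big)
&\le Q\big((1-\tau)\alpha+\tau p\big)+\frac{\tau^2}{2b}\\
&\le (1-\tau)Q(\alpha)+\tau Q_J(p)+\frac{\tau^2\sigma^2}{2}\\
&\le Q(\alpha)-\frac{\tau h}4+\frac{\tau h}8 .
\end{aligned}$$
The exact line search does at least as well. ∎

The next lemma shows that a batch drawn from $p$ also covers every distribution close to $p$. This includes distributions chosen after the batch has been seen.

**Lemma 2.** *Draw $b\ge2$ independent indices from a positive $p\in\mathcal A$. Let $P'$ be the orthogonal projector onto any subspace containing the drawn vectors. There is a random variable $Z\ge0$ with $\mathbb EZ\le5/\sqrt b$ such that, for all $p'\in\mathcal A$ simultaneously,*
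$$\|(I-P')Xp'\|\le Z+\frac{17}{\ln b}\,\mathrm{KL}(p'\|p).$$

*Proof.* It suffices to treat the span of the drawn vectors. Make the draws one by one. Let $G$ be the Gram matrix of the vectors $\sqrt{p_i}\,y_i$, where $y_i$ is the component of $x_i$ orthogonal to the vectors drawn so far. Then $G_{ii}\le p_i$ and $\operatorname{tr}G\le1$.

Drawing $i$ changes $G$ to $G'=G-Ge_ie_i^\top G/G_{ii}$. If $G_{ii}=0$, then $Ge_i=0$ and $G'=G$. As in the analysis of randomly pivoted Cholesky factorization [6], it follows that
$$0\preceq G'\preceq G,\qquad \mathbb E[G'\mid G]\preceq G-G^2 .$$
Let $v_j$ be an orthonormal eigenbasis of $G'$, with eigenvalues $\lambda_j$. Jensen's inequality gives $\langle v_j,G^3v_j\rangle\ge\langle v_j,Gv_j\rangle^3\ge\lambda_j^3$. Hence $\operatorname{tr}G'^4\le\operatorname{tr}(G'G^3)$, and
$$\mathbb E[\operatorname{tr}G'^4\mid G]\le\operatorname{tr}G^4-\operatorname{tr}G^5\le\operatorname{tr}G^4-(\operatorname{tr}G^4)^{4/3}.$$
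The last step uses Hölder's inequality and $\operatorname{tr}G\le1$.

Let $g_k$ be the expectation of $\operatorname{tr}G^4$ after $k$ draws. By Jensen's inequality, $g_{k+1}\le g_k(1-g_k^{1/3})$. So $g_{k+1}^{-1/3}\ge g_k^{-1/3}+1/3$ whenever $g_{k+1}>0$, and $g_b\le27/b^3$. The largest eigenvalue $\nu$ of the final matrix $G$ therefore satisfies $\mathbb E\nu\le27^{1/4}b^{-3/4}$.

Now put $r_i=p'_i/p_i$, $M=b^{1/8}$ and $\varphi(r)=r\ln r-r+1$. Then $\mathrm{KL}:=\mathrm{KL}(p'\|p)=\sum_ip_i\varphi(r_i)$. Since $\varphi''(r)=1/r$ and $\varphi'=\ln$ is concave,
$$\varphi(r)\ge\frac{(r-1)^2}{2M}\quad(r\le M),\qquad \varphi(r)\ge\frac{(r-1)\ln r}2\ge\frac{(r-1)\ln b}{16}\quad(r>M).$$
Split $p'-p=d+d'$, where $d$ contains the coordinates with $r_i\le M$. Then
$$\|(I-P')Xd\|\le\Big(\nu\sum_i \frac{d_i^2}{p_i}\Big)^{1/2}\le\sqrt{2M\nu\,\mathrm{KL}}\le\frac{M\nu\ln b}2+\frac{\mathrm{KL}}{\ln b},$$
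$$\|(I-P')Xd'\|\le\|d'\|_1\le\frac{16\,\mathrm{KL}}{\ln b}.$$
With $\beta$ as in (2), we also have $\|(I-P')Xp\|\le\|X(p-\beta)\|$. Take $Z=\|X(p-\beta)\|+\frac12M\nu\ln b$. Since $\ln b\le3b^{1/8}$, the two terms have expectations at most $1/\sqrt b$ and $4/\sqrt b$. ∎

### 3.4 Algorithm for the Generalized MNP

**Algorithm 1: Random batches for the generalized MNP**

1. Normalize the task as in (3). Set $\alpha=e_u$, $J=\{u\}$ and $h=2$.
2. Repeat:
   - (a) Compute the minimizer $p$ and the value $\ell$ in (5). If $Q(\alpha)-\ell\le\varepsilon$, return $\alpha$. Otherwise, if $Q(\alpha)-\ell\le h/2$, halve $h$ and repeat (a).
   - (b) Draw $b$ independent indices from $p$. Read their columns in one round and add the indices to $J$.
   - (c) Form $\beta$ by (2), and replace $\alpha$ by a minimizer of $Q$ on $[\alpha,\beta]$.

**Theorem 1.** *Let $m,b\ge2$, $N\ge1$ and $\kappa=\max\{1,\log_bm\}$. With probability one, Algorithm 1 stops and returns an $\varepsilon$-optimal point together with a lower bound that certifies it. The expected number of rounds is*
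$$O\big(N/b+N^{1/3}\kappa^{2/3}\big).$$

*Proof.* By (3), initially $Q(\alpha)-\ell\le1+h/4\le h$. The gap $Q(\alpha)-\ell$ never increases, and $h$ is halved only when the gap is at most $h/2$. So $Q(\alpha)-\ell\le h$ holds throughout. In particular, step (b) is executed only with $h>\varepsilon$.

Fix one value of $h$, and condition on the history up to the time when it is set. Number the rounds made with this value by $k=1,\dots,S$. We truncate $S$ at an arbitrary constant, which will not appear in the bound. Let $p_k,\ell_k,\sigma_k,\tau_k$ be the quantities (5) and (7) just before the $k$-th draw. These quantities and the event $\{S\ge k\}$ are determined before that draw.

During these rounds, $Q$ can decrease by at most $h$. Lemma 1 therefore gives
$$\mathbb E\sum_{k\le S}\tau_k\le8. \tag{8}$$
Similarly, $\ell$ can increase by at most $h$. By (6) and the monotonicity of $F$,
$$\ell_{k+1}-\ell_k\ge\frac h{4\ln m}\,\mathrm{KL}(p_{k+1}\|p_k),$$
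so $\sum_{k<S}\mathrm{KL}(p_{k+1}\|p_k)\le4\ln m$.

We have $\sigma_1\le1+b^{-1/2}$. Lemma 2, applied to the $k$-th draw with $p'=p_{k+1}$, bounds $\sigma_{k+1}$. Summing these bounds gives
$$\mathbb E\sum_{k\le S}\sigma_k\le\frac{6\,\mathbb ES}{\sqrt b}+69\kappa. \tag{9}$$

For every $\theta>0$,
$$1\le\frac{\sigma_k}\theta+\Big(1+\frac{4\theta^2}h\Big)\tau_k .$$
Indeed, the first term suffices if $\sigma_k\ge\theta$, and the second suffices otherwise. Take $\theta=\max\{12/\sqrt b,\ (\kappa h)^{1/3}\}$ and sum over $k\le S$. By (8) and (9),
$$\mathbb ES\le\tfrac12\mathbb ES+\frac{69\kappa}\theta+8+\frac{32\theta^2}h .$$
Since $h\le2$, it follows that $\mathbb ES=O\big(1/(bh)+\kappa^{2/3}h^{-1/3}\big)$. Monotone convergence removes the truncation. Summing over $h=2,1,\frac12,\dots$ with $h>\varepsilon=1/N$ proves the theorem. ∎

### 3.5 Algorithm for the Generalized NPP

Consider the MNP whose variables are the pairs $(i,j)\in\mathcal I_1\times\mathcal I_2$, with vectors $x_i+x_j$ and linear coefficients $c_i+c_j$. The objective at a distribution on pairs equals $Q$ at its two marginals. Every feasible point of the NPP arises in this way, so the two tasks have the same optimal value and the same diameter.

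The new Hessian is positive semidefinite, and its column $(i,j)$ is determined by the columns $i$ and $j$ of $H$. One round of Algorithm 1, which never uses the diagonal, thus takes at most two rounds on $H$. There are fewer than $m^2$ pairs, so $\kappa$ at most doubles. This proves the following.

**Theorem 2.** *Algorithm 1, applied to the pairs, solves the generalized NPP with the guarantees of Theorem 1.*

### 3.6 Implementation

Both $\alpha$ and $\beta$ are supported on $J$, so step (c) has the closed form given in [9], clipped to $[0,1]$. If $b\le(N/\kappa)^{2/3}$, the expected total number of columns read is $O(N)$, as for Gilbert's algorithm.

Step (a) reads nothing. It does require storing the columns read so far and solving a convex program whose quadratic part has rank at most $|J|$. We assume that this program is solved exactly. An iteration therefore costs more arithmetic than the $O(m)$ operations in [9], and no claim about running time is made.

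## 4 Lower Bounds

We treat the MNP first. To show that $R>T$, it suffices to give a distribution on tasks for which every deterministic solver with $T$ rounds fails with probability at least $1/2$.

Our families of tasks are finite and have semidefinite Hessians. Adding $\delta I$ makes them definite and reveals nothing. It changes errors by at most $\delta/2$ and squared diameters by at most $2\delta$. A family with squared diameter at most $D_0^2$ that forces error $\varepsilon_0$ thus gives a lower bound for every $N>D_0^2/\varepsilon_0$.

Throughout, symbols $f$ with distinct subscripts denote orthonormal vectors.

### 4.1 Deterministic Solvers

**Lemma 3.** *If $T$ is an integer with $20\le T\le\min\{m/(4b),\,N/13\}$, then $R_{\rm det}>T$.*

*Proof.* Let $c=0$ and let all $x_i$ be unit vectors, so that $D^2\le2$. We may assume that every round reads a new column. Assign $f_t$ to all indices first read in round $t$, and declare all unread vectors orthogonal to it. At the end, a set $U$ of at least $3T$ indices is unread. Let $a$ be the weight of the output on $U$.

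If $a\le1/4$, make the vectors of $U$ mutually orthogonal. Then $Q\ge9/(32T)$ and $Q^*\le1/(8T)$.

If $a>1/4$, make them all equal to $f_0$. Then the error is at least $\frac12(a-\frac1{T+1})^2\ge1/128$.

Both completions agree with all answers, and in both cases the error is at least $5/(32T)$. This suffices, because $N>64T/5$. ∎

### 4.2 The Total Number of Columns

The next lemma extends the usual sparsity bound [7, 11] to outputs that may use unread columns.

**Lemma 4.** *If $k\ge1$ is an integer, $m\ge2k+1$ and $N>512k$, then $R>k/(2b)$.*

*Proof.* Take $k$ pairs of unit vectors in mutually orthogonal planes. Independent fair coins decide whether the two vectors of a pair are equal or orthogonal. Their linear coefficients are $-\gamma$, where $\gamma=1/(2k)$. The remaining variables have $x_i=0$ and $c_i=0$. Thus $D^2\le2$.

An equal pair has optimal total weight $\gamma$, and an orthogonal pair has optimal total weight $2\gamma$. These weights are simultaneously feasible. A pair with total weight $a$ therefore contributes $\frac12(a-\gamma)^2$ to the error in the first case, and at least $\frac14(a-2\gamma)^2$ in the second. For every $a$, one of these numbers is at least $\gamma^2/16$.

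After at most $k/(2b)$ rounds, at least $k/2$ pairs are untouched. Given the answers, their coins are still independent and fair. With probability at least $1/2$, at least half of these coins are unfavourable. The error is then at least $(k/4)\gamma^2/16=1/(256k)$. ∎

### 4.3 A Hidden Chain

The next two constructions hide the tridiagonal quadratic used in first-order lower bounds [19]. Let $n\ge2$ be an integer and put $L=16n-1$. For a sequence with $s_0=\gamma>0$ and $s_{L+1}=0$, put
$$W(s)=\sum_{j=1}^{L+1}(s_j-s_{j-1})^2 .$$
The sequence $\bar s_j=\gamma(1-\frac j{L+1})$ satisfies
$$\sum_{j=1}^L\bar s_j=\frac{\gamma L}2,\qquad W(\bar s)=\frac{\gamma^2}{16n}. \tag{10}$$
By the Cauchy–Schwarz inequality,
$$W(s)\ge\frac{\gamma^2}{4n}\qquad\text{if } s_j\le\gamma/2\text{ for some }j\le n. \tag{11}$$

The first construction is a pointer-chasing task.

**Lemma 5.** *If $n\ge2$, $m\ge\max\{256bn,\,10240n^2\}$ and $N>4096n^3$, then $R>n/10$.*

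*Proof.* Form $L$ layers of $w=\lfloor m/L\rfloor\ge m/(32n)$ variables each. Leftover variables have $x_i=0$ and $c_i=0$. Join layers $j$ and $j+1$ by a uniform random perfect matching $\pi_j$, independently for each $j$. This produces $w$ paths.

Each path has its own vectors $f_1,\dots,f_{L+1}$, and its $j$-th variable has the vector $f_j-f_{j+1}$. Thus $D^2\le6$, and a column reveals at most two edges.

Mark the path that starts at a fixed variable of layer 1. Put $\gamma=2/L$, let $z=\gamma f_1$ on the marked path, and let $c=-X^\top z$. The vector $c$ does not depend on the matchings, and $Q$ equals $\frac12\|X\alpha-z\|^2$ up to a constant.

If $s_j$ are the weights on the marked path, then $\|X\alpha-z\|^2\ge W(s)$. The weights $\bar s$ are feasible and give equality. By (10) and (11), the error is at least $3/(2048n^3)$ whenever $s_j\le1/L$ for some $j\le n$.

*Information given to the solver.* We reveal more than is requested and maintain a front $r$, initially 1. While $r<L$, a round is answered in two stages.

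1. Reveal the requested edges of the matchings $\pi_j$ with $j>r$. Then reveal completely each such matching of which more than $w/2$ edges are known.
2. Reveal $\pi_r$. Follow the marked path along known edges as far as possible, and let the new front be the layer reached. Reveal all matchings before the new front.

These stages determine all requested columns. In $T$ rounds, stage 1 reveals at most $4bT$ edges. Every decision about what to reveal depends only on what is already known. So the matchings remain conditionally independent and uniform among their completions.

*Progress of the front.* Before stage 2, the marked edge of $\pi_r$ is unknown, so at most $w/2$ edges of $\pi_r$ are known. The next marked variable is uniform among the variables of layer $r+1$ that have no known incoming edge. There are at least $w/2$ such candidates.

Let $E_t$ be the set of edges on the known forward paths that start at the candidates of round $t$. The conditional expected advance of the front is at most $1+2|E_t|/w$.

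All edges of $E_t$ were revealed in stage 1 of some round. The sets $E_t$ are also disjoint. To see this, let $r'>r$ be a later front, and take an edge of $E_t$ in some $\pi_j$ with $j>r'$. It lies on a known path starting in layer $r+1\le r'$. That path enters layer $r'+1$ by a known edge, so it contains no candidate of the later round.

For $T\le n/10$, the final front therefore satisfies
$$\mathbb E(r-1)\le T+8bT/w\le2T .$$
Markov's inequality gives $\Pr(r\ge n)\le2T/(n-1)\le2/5$.

If $r<n$ at the end, the next marked variable is still uniform among at least $w/2$ candidates. Its weight in the output exceeds $1/L$ with probability at most $2L/w\le1/10$. The solver thus fails with probability at least $1/2$. ∎

### 4.4 A Chain with Nested Links

We now replace each variable of the chain by a link that takes about $K$ rounds to cross. The error decreases only by a factor of order $K$, whereas a chain $K$ times longer would lose a factor $K^3$. This is the source of the factor $(\log_bm)^{2/3}$.

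**Lemma 6.** *Let $K\ge1$ and $2\le n\le b$ be integers. If $m\ge b^{38K}$ and $N\ge10^5Kn^3$, then $R>nK/40$.*

*Proof.* Put $q=1/(20bKL^2)$. Each index independently belongs to one of the links $\Lambda_1,\dots,\Lambda_L$, with probability $q$ for each link. Otherwise it is a decoy. Each member of a link independently receives a level in $\{1,\dots,2K\}$, with
$$\Pr(\text{level}>k)=(2b)^{-k}\qquad(0\le k<2K).$$
The members of $\Lambda_j$ with level $k$ form the class $(j,k)$.

Since $L\le16b$ and $b\ge2$,
$$m\ge b^{6K+32}\ge1600\,bK^2L^4(2b)^{2K}.$$
Every class thus has expected size at least $mq(2b)^{-2K}\ge80KL^2$. By Chebyshev's inequality and a union bound over the $2KL$ classes, all classes have at least $2L(L+1)$ members with probability at least $9/10$.

*The task.* Put $\bar f_j=\frac1K\sum_{k=1}^{2K}f_{j,k}$ for $j\le L+1$. A member of class $(j,k)$ receives the vector
$$f_{j,k}\quad\text{if }k\le K,\qquad f_{j,k}-\bar f_{j+1}\quad\text{if }k>K.$$
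A decoy receives the zero vector. To each vector we then add a private component, orthogonal to everything else, that makes its squared norm 3. The diagonal is now constant, and $D^2\le12$.

Let $\gamma=1/(KL)$, $z=\gamma\sum_kf_{1,k}$ and $c=-X^\top z$. The vector $c$ reveals only the set $\Lambda_1$.

Let $a_{j,k}$ be the weight of $\alpha$ on class $(j,k)$, with $a_{L+1,k}=0$. Put $s_0=\gamma$ and $s_j=\frac1K\sum_{k>K}a_{j,k}$. The coordinate of $X\alpha-z$ along $f_{j,k}$ is $a_{j,k}-s_{j-1}$. Keeping only the coordinates with $k>K$, we obtain
$$\|X\alpha-z\|^2\ge K\,W(s).$$

For comparison, spread weight $\bar s_j$ uniformly over each class $(j,k)$. This point is feasible by (10). If all classes have the size stated above, it satisfies
$$\|X\alpha-z\|^2\le2K\,W(\bar s)+\frac{2\gamma}{2L(L+1)}=\frac{3K\gamma^2}{16n}.$$
The second term accounts for the private components. By (11), any point with $s_j\le\gamma/2$ for some $j\le n$ then has error at least
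$$\frac{K\gamma^2}{32n}\ge\frac1{8192\,Kn^3}. \tag{12}$$

*The columns.* The column of a decoy $i$ is $3e_i$. For $k\le K$, a column of class $(j,k)$ is determined by that class and by the classes of link $j-1$. For $k>K$, it is determined by the classes of links $j-1$ and $j$ and by the set $\Lambda_{j+1}$. It does not depend on the levels within $\Lambda_{j+1}$.

*A simulated oracle.* Let $T\le(n-1)K/20$. We run the solver against an oracle with a state $(j,k)$, where $0\le k<K$, starting from $(1,0)$. In this state, the revealed information consists of all classes of the links before $j$, the set $\Lambda_j$, and the classes $(j,1),\dots,(j,k)$.

In a round, the oracle reveals further classes of $\Lambda_j$ in order, until all requested members of $\Lambda_j$ are covered. Let $k'\ge k$ be the last level now revealed. If $k'<K$, the new state is $(j,k')$. Otherwise the oracle reveals all classes of $\Lambda_j$ and the set $\Lambda_{j+1}$, and moves to $(j+1,0)$.

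Requests in $\Lambda_1\cup\dots\cup\Lambda_j$ receive their true columns. Every other request $i$ receives $3e_i$. We extend the solver arbitrarily to inconsistent answers, and we stop the simulation if $j$ reaches $n$.

All answers are functions of the revealed information. Given that information, an index outside $\Lambda_1\cup\dots\cup\Lambda_j$ lies in any specified later link with probability at most $2q$. A member of $\Lambda_j$ with unrevealed level has level above $k+r$ with probability at most $(2b)^{-r}$. Three estimates follow.

- Some answer is false with probability at most $bT\cdot2qL\le1/10$.
- In one round, the number $(j-1)K+k$ grows by at most $1+\sum_{r\ge1}b(2b)^{-r}\le2$ in expectation. So $j$ reaches $n$ with probability at most $2T/((n-1)K)\le1/10$.
- If $j<n$ at the end, the output has conditional expected weight at most $2q$ on $\Lambda_{j+1}$. This weight exceeds $1/(2L)$ with probability at most $4qL\le1/10$. If it does not, then $s_{j+1}\le\gamma/2$.

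Including the event for the class sizes, with probability at least $3/5$ the simulation coincides with the true run and the error is at least (12). This suffices, because $12\cdot8192<10^5$. Hence $R>(n-1)K/20\ge nK/40$. ∎

### 4.5 The Number of Rounds

**Theorem 3.** *For both the generalized MNP and the generalized NPP, and for all $2\le b\le m$ and $N\ge1$,*
$$1+R_{\rm det}=\Theta\Big(\min\Big\{\frac mb,\ N\Big\}\Big),$$
$$1+R=\Theta\Big(\min\Big\{\frac mb,\ N,\ \frac Nb+N^{1/3}(\log_bm)^{2/3}\Big\}\Big).$$
*All implied constants are absolute.*

*Proof.* The upper bounds follow from (1) and Theorems 1 and 2. To obtain a fixed number of rounds, stop Algorithm 1 after three times the bound on its expectation. The deterministic lower bound for the MNP is Lemma 3.

For the randomized lower bound, put $\kappa=\log_bm$ and
$$\psi=\min\{m/b,\ N,\ N^{1/3}\kappa^{2/3}\}.$$
The claimed order is at most $\min\{m,N\}/b+\psi$. Lemma 4 gives $1+R=\Omega(\min\{m,N\}/b)$, so it remains to prove $1+R=\Omega(\psi)$. If $m<N$, this also follows from Lemma 4. If $N<10^6$ or $m/b<512$, it is trivial. Assume that none of these conditions holds.

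If $\kappa<38$, apply Lemma 5 with
$$n=\big\lfloor\min\{m/(256b),\ (N/10^5)^{1/3}\}\big\rfloor\ge2 .$$
Its hypotheses hold because $m\ge N\ge10^5n^3$, and it gives $R=\Omega(\psi)$.

If $\kappa\ge38$, put
$$K=\big\lfloor\min\{\kappa/38,\ N/10^6\}\big\rfloor\ge1,\qquad n=\big\lfloor(N/(10^5K))^{1/3}\big\rfloor\ge2 .$$
Then $\psi=O(N^{1/3}K^{2/3})=O(nK)$. For $n\le b$, Lemma 6 gives the claim. For $n>b$, we have $N^{1/3}K^{2/3}\le N/b^2$, and Lemma 4 suffices.

Finally, an MNP with $m-1$ variables becomes an NPP when we add a variable with column $e_m$ and take $\mathcal I_2=\{m\}$. This transfers both lower bounds to the NPP. The case $b=m$ is trivial. ∎

The linear term plays no role in the lower bounds for the MNP. Let $e$ be the vector of ones, and replace $(H,c)$ by $(H+ce^\top+ec^\top+\mu ee^\top,\ 0)$. This preserves errors and the diameter, and the new columns and diagonal are computable from the old ones and $c$. For large $\mu$, the new Hessians of a finite family of definite tasks are all definite. Theorem 3 therefore also holds for the original MNP, in which $c=0$.

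## 5 Conclusions

We determined, up to absolute constants, how many rounds of column reads the generalized MNP and NPP require. For $m\ge bN$, no deterministic use of wide steps improves the worst-case order of Gilbert's algorithm. Random batches do improve it. The line segment framework of [9] already attains the best possible gain, with the far end of the segment taken as a mean of random vertices. It remains open whether the same number of rounds can be reached with only $O(m)$ arithmetic operations per column read.
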